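# Limits of Minimax Bayes Estimation for Heteroscedastic Data with Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that means are to be estimated from independent observations with known, possibly unequal variances, and with kurtosis at most a known number $K\ge3$. Under normal errors, Tan's Steinized Bayes estimator is minimax, and its Bayes risk for a given independent normal prior exceeds the minimum by at most the sum of the four largest Bayes importances. We determine how much of this guarantee survives when minimaxity is required for every error distribution in the class. The number four can be replaced by $\lceil 12K\rceil+6$, and no number of smaller order in $K$ works for all designs. Provided that no single coordinate dominates, we find the largest possible reduction in Bayes risk up to universal constants, both under normal errors and under least favorable errors. We also find the exact asymptotic constants when each standard deviation is negligible relative to their sum and $K$ is large relative to the sum of the ratios of marginal to sampling variances. These constants involve Somos's quadratic recurrence constant.

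*Key words and phrases:* Bayes risk, distribution-free estimation, kurtosis, limited translation, lower bound, minimax estimation, Stein effect, unequal variance.

## 1. Introduction

Let $Y=(Y_1,\ldots,Y_n)^{\rm T}$ be observed, where
$$Y_j=\theta_j+\varepsilon_j,\qquad E\varepsilon_j=0,\quad E\varepsilon_j^2=d_j,\quad E\varepsilon_j^4\le Kd_j^2. \tag{1.1}$$
The errors are independent, and the numbers $d_j>0$ and $K\ge 3$ are known. Write $D={\rm diag}(d_1,\ldots,d_n)$. Let $\mathcal F_K$ be the set of joint error distributions allowed by (1.1), and let $\Phi$ be its normal member.

The risk of an estimator $\delta$ of $\theta$ is $R(\delta,\theta,F)=E_{\theta,F}\|\delta-\theta\|^2$. We call $\delta$ *$K$-minimax* if
$$R(\delta,\theta,F)\le \sum_{j=1}^n d_j\qquad\text{for all }\theta\in\mathbb R^n\text{ and }F\in\mathcal F_K .$$
This is minimaxity over $\mathbb R^n\times\mathcal F_K$, because $Y$ has constant risk and is minimax under $\Phi$.

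To measure the benefit of shrinkage, take the prior $\pi_\Gamma={\rm N}(0,\Gamma)$, with $\Gamma={\rm diag}(\gamma_1,\ldots,\gamma_n)$ and $\gamma_j\geq0$. A known prior mean can be subtracted from $Y$. The Bayes rule under $\Phi$ is $\delta^{\rm B}=Y-h^{\rm B}$, where $h_j^{\rm B}=d_jY_j/(d_j+\gamma_j)$. Its Bayes risk under every $F$ is $\sum_jd_j-T$, where
$$T=\sum_{j=1}^n d_j^*,\qquad d_j^*=\frac{d_j^2}{d_j+\gamma_j}.$$
The $d_j^*$ are the Bayes importances of Berger (1982). We order them so that $d_1^*\ge\cdots\ge d_n^*$.

Under normality, Berger (1982) and Tan (2015) obtained minimax estimators that lose little of the reduction $T$. Put $\Gamma_\alpha=\alpha(D+\Gamma)-D$ and $\alpha_0=\max_j d_j/(d_j+\gamma_j)$. For $F=\Phi$ and $k=4$, the Bayes risk of Tan's estimator satisfies
$$R(\delta,\pi_{\Gamma_\alpha},F)\le \sum_{j=1}^n d_j-\frac T\alpha+\frac1\alpha\sum_{j\le \min(k,n)}d_j^*\qquad\text{for all }\alpha\ge\alpha_0 . \tag{1.2}$$

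Tan (2016) based his Steinized empirical Bayes methods on this estimator. His convergence theorems dispense with normality and use instead the moment bound in (1.1), which is his Assumption (A1). Minimaxity and (1.2), the two properties that motivate the methods, are established only under $\Phi$.

Minimaxity can in fact fail under (1.1). For $n=3$, $D=I$ and $\Gamma=\gamma I$, the estimator is the positive-part James–Stein rule. If the errors are random signs and every $\theta_j=3/2$, its risk is
$$3+\frac18\Big(\frac{15}4-\frac89-\frac{32}{17}-\frac{56}{75}\Big)>3 .$$
We therefore ask what any estimator can guarantee in finite samples under (A1) alone.

Improvement on $Y$ without normality has a long history. James and Stein (1961) used fourth moments to show that suitable estimators of the form $Y-cY/(b+\|Y\|^2)$ dominate $Y$. Shinozaki (1984) gave explicit constants in terms of second and fourth moments, mainly for identically and symmetrically distributed coordinates. Other non-normal settings are treated by Evans and Stark (1996), Fathi et al. (2022), and McCormack and Hoff (2022). These works give sufficient conditions for improvement. We know of no earlier result on the largest improvement that is compatible with domination over a moment class.

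We study two versions of this quantity. With $\Delta(\delta,F)=\sum_jd_j-R(\delta,\pi_\Gamma,F)$, define
$$\Delta_{\rm W}=\sup_\delta\inf_{F\in\mathcal F_K}\Delta(\delta,F),\qquad \Delta_{\rm N}=\sup_\delta\Delta(\delta,\Phi),$$
where the suprema are over all $K$-minimax estimators. The first is the reduction that can be promised whatever the errors are. The second is the reduction available if the errors happen to be normal. Without the minimaxity constraint, both would equal $T$.

Section 2 shows that the best value of $k$ in (1.2) has order $K$. Section 3 determines $\Delta_{\rm W}$ and $\Delta_{\rm N}$ up to universal constants when no coordinate dominates. It also shows that the classical form $Y-cY/(b+\|Y\|^2)$ can fall short of $\Delta_{\rm N}$ by an unbounded factor. Section 4 gives exact constants in a regime with many coordinates and large $K$. Proofs are in the Appendix.

## 2. Minimax Bayes Estimation under a Kurtosis Bound

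We first combine the adjustable shrinkage direction of Tan (2015) with the offset $b$ used by James and Stein (1961) and Shinozaki (1984). The errors need not be symmetric or have densities.

**Proposition 1.** *Let $A={\rm diag}(a_1,\ldots,a_n)$ with all $a_j>0$, and suppose that*
$$0\le c\le\sum_jd_ja_j-3\max_jd_ja_j,\qquad b\ge12K\max_jd_ja_j^2 .$$
*Then, for all $\theta$ and $F\in\mathcal F_K$, the estimator $\delta=Y-cAY/(b+\|AY\|^2)$ satisfies*
$$R(\delta,\theta,F)-\sum_jd_j\le-E\Big(\frac{c^2}{b+\|AY\|^2}\Big)\le-\frac{c^2}{b+\sum_ja_j^2(d_j+\theta_j^2)} . \tag{2.1}$$

Capping the products $d_ja_j$ in the Bayes direction then extends (1.2) to the whole class.

**Theorem 1.**

(i) *For any $D$, $\Gamma$ and $K\ge3$, there is a $K$-minimax estimator that satisfies (1.2) with $k=\lceil12K\rceil+6$ for every $F\in\mathcal F_K$.*

(ii) *Let $K\ge20$, $n=\lfloor K/20\rfloor$, $D=I$ and $\Gamma=0$. If a $K$-minimax estimator satisfies (1.2), even for $F=\Phi$ only, then $k\ge\lfloor K/20\rfloor/4$.*

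Thus the form of Tan's guarantee does not depend on normality, but the number of coordinates given up must grow linearly in $K$. The guarantee says little when the largest $12K$ importances account for most of $T$. With unequal variances this can happen for any $n$. The next section covers that situation.

## 3. Attainable Risk Reduction

### 3.1. Limited translation

The obstruction comes from errors that are usually zero. For $J\subset\{1,\ldots,n\}$, define $F_J\in\mathcal F_K$ as follows. For $j\in J$, the error $\varepsilon_j$ equals $\pm(Kd_j)^{1/2}$ with probability $1/(2K)$ each, and equals $0$ otherwise. For $j\notin J$, it is normal. Put
$$\ell_J=\sum_{j\in J}\Big(\frac{d_j}K\Big)^{1/2},\qquad \tau_J=\sum_{j\notin J}d_j^*,\qquad \rho_J=\Big(1-\frac1K\Big)^{|J|}.$$

**Lemma 1.** *Let $\delta=Y-h(Y)$ be $K$-minimax. Let $B^2=\sup_{y_J}E\|h_J(y_J,Y_{J^c})\|^2$, where the $Y_j$, $j\notin J$, are independent ${\rm N}(0,d_j+\gamma_j)$. Then $B<\infty$ and*
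$$\rho_JB^2\le\tau_J+2\ell_JB,\qquad \Delta(\delta,F_J)\le\tau_J+2\ell_JB,\qquad \Delta(\delta,\Phi)\le\tau_J+2BT^{1/2}.$$

Taking $J=\{1,\ldots,n\}$ gives
$$\sup_y\|\delta(y)-y\|\le2\ell\Big(1-\frac1K\Big)^{-n},\qquad\text{where}\quad \ell=K^{-1/2}\sum_{j=1}^nd_j^{1/2}. \tag{3.1}$$
Efron and Morris (1972) limited the translation of an estimator by design. Here a limit is forced by minimaxity, and it depends on the sum of the standard deviations. In particular, $Y$ is the only estimator that is $K$-minimax for every $K$.

### 3.2. The order of the reduction

Let $G$ be the positive solution of
$$G=\sum_{j=1}^nm_j,\qquad m_j=\min\Big\{d_j^*,\ \Big(\frac{d_jG}K\Big)^{1/2}\Big\}. \tag{3.2}$$
It exists and is unique, because $G^{-1}\sum_jm_j$ decreases continuously and strictly from $\infty$ to $0$. Also $G\le T$. The constructive half of the next theorem uses the condition

(C) $\ \max_jm_j\le G/4$.

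Some such condition is needed, since no reduction is possible for $n\le2$. For the homoscedastic prior $\Gamma=\gamma I$ of Tan (2016), (C) holds for every $K$ as soon as $T\ge4d_1^*$. Indeed, $m_j$ is then nondecreasing in $d_j$ and $m_j/d_j^*$ is nonincreasing in $d_j$, so that $G/\max_j m_j\ge T/d_1^*$.

**Theorem 2.**

(i) *For any $D$, $\Gamma$ and $K\ge3$, we have $\Delta_{\rm W}\le14G$ and $\Delta_{\rm N}\le15(GT)^{1/2}$.*

(ii) *Assume* (C), *and let $a_j=m_j/d_j$. The estimator*
$$\delta_j=Y_j-\frac{G}{12G+\|AY\|^2}\Big\{\frac{a_jY_j}8+\frac1{100}\Big(\frac{12Gd_j^*}T\Big)^{1/2}{\rm sgn}(Y_j)\Big\} \tag{3.3}$$
*is $K$-minimax. It satisfies $\Delta(\delta,F)\ge G/832$ for all $F\in\mathcal F_K$, and $\Delta(\delta,\Phi)\ge(GT)^{1/2}/260$.*

We have not optimized the numerical constants. Under (C), the theorem gives
$$\Delta_{\rm W}\asymp G,\qquad \Delta_{\rm N}\asymp(GT)^{1/2},$$
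where $\asymp$ means equality up to universal factors, and one estimator attains both orders.

The direction $A$ in (3.3) splits the coordinates into two groups, as Tan's does. One group is shrunk in the Bayes direction. The other has $a_j$ proportional to $d_j^{-1/2}$, whereas Tan's second group has $a_j$ proportional to $d_j^{-1}$.

For example, let $D=I$, $\Gamma=\gamma I$ and $n\ge4$. Then
$$\Delta_{\rm W}\asymp\min\Big(\frac n{1+\gamma},\frac{n^2}K\Big),\qquad \Delta_{\rm N}\asymp\min\Big[\frac n{1+\gamma},\frac{n^{3/2}}{\{K(1+\gamma)\}^{1/2}}\Big]. \tag{3.4}$$
Both are $o(T)$ if $K/\{n(1+\gamma)\}\to\infty$. By Proposition 1 with $A=I$, both are asymptotic to $T$ if $n\to\infty$ and $K/\{n(1+\gamma)\}\to0$.

When $K/\{n(1+\gamma)\}\to\infty$, no choice of constants lets the classical estimators reach the second rate in (3.4).

**Proposition 2.** *Let $D=I$ and $K\ge n$. If $\delta=Y-cY/(b+\|Y\|^2)$, with $b,c>0$, is $K$-minimax, then $\Delta(\delta,\Phi)\le77n^2/K$.*

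## 4. Asymptotic Theory

Let $p_j=d_j^{1/2}/\sum_id_i^{1/2}$. We consider any sequence of problems $(n,D,\Gamma,K)$ such that

(B1) $\ \max_jp_j\to0$,

(B2) $\ K^{-1}\sum_j(d_j+\gamma_j)/d_j\to0$.

These conditions imply $n\to\infty$ and $n/K\to0$. They place no bound on $\max_jd_j/\min_jd_j$. The limits involve Somos's quadratic recurrence constant (see Finch (2003)),
$$\sigma=\sqrt{1\sqrt{2\sqrt{3\cdots}}}=\prod_{m\ge1}m^{2^{-m}}=1.6616\ldots .$$

**Theorem 3.** *Under* (B1) *and* (B2), *with $\ell$ as in (3.1),*
$$\Delta_{\rm W}\sim\frac{4\ell^2}{\sigma},\qquad \Delta_{\rm N}\sim\frac{4\ell}{\sqrt\sigma}\,E\|h^{\rm B}\|,\qquad \sup_\delta\sup_y\|\delta(y)-y\|\sim\frac{2\ell}{\sqrt\sigma}.$$
*The expectation is under $Y\sim{\rm N}(0,D+\Gamma)$, and $\delta$ ranges over all $K$-minimax estimators.*

In example (3.4), the conditions are $n\to\infty$ and $K/\{n(1+\gamma)\}\to\infty$. The leading constants of the two rates are then $4/\sigma\approx2.407$ and $4/\sqrt\sigma\approx3.103$.

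An informal account of the constant is as follows. Moving a data point costs risk when no gross error occurs. This cost must be recovered at points having one more gross error, and moving those points has a cost of its own. At a point with $m$ gross errors, the estimator cannot tell which was added last, so it has to divide its movement among all $m$. The successive movements, in units of $2\ell$, therefore obey $\beta_{m-1}^2\le\beta_m/\sqrt m$, which produces $\sigma$.

The matching construction uses a smooth count of gross errors. It is related to the truncated shrinkage estimator of Stein (1981). Let $\psi$ be the odd function equal to $3t/2$ on $[0,2/3]$, to $1$ on $[2/3,2]$, and to $t/2$ on $[2,\infty)$. For small $\eta>0$ and $t\geq 0$, define
$$x_j=\frac{Y_j}{(Kd_j)^{1/2}},\qquad H(x)=\sum_j\psi^2(x_j),$$
$$S(t)=\prod_{m\ge1}(t+m)^{-2^{-m}},\qquad f(t)=\frac{(1-\eta t)_+\,S(t)^{1/2}}{t^{1/2}+\eta}.$$
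The main part of the estimator is
$$\delta^\circ=Y-2\ell\,\phi(x),\qquad \phi_j(x)=f\{H(x)\}\{\psi(x_j)+\eta u_j(x)\}. \tag{4.1}$$

Put $\omega_j=(d_j^*/T)^{1/2}$. For $\Delta_{\rm W}$ we take $u=0$. For $\Delta_{\rm N}$ we take $u_j$ to be $h_j^{\rm B}/\|h^{\rm B}\|$ truncated to $[-\omega_j/\eta,\omega_j/\eta]$, with $u(0)=0$. Averaging $\delta^\circ$ with an estimator from Proposition 1, given weight $O(\eta)$, yields exact $K$-minimaxity from some point of the sequence on.

## 5. Conclusion

Under a kurtosis bound alone, exact minimaxity remains compatible with a guarantee of the form (1.2), at a worst-case cost of order $K$ Bayes importances. Under (C), the single equation (3.2) determines the order of the attainable reduction. The impossibility results apply to all $K$-minimax estimators, including any that estimate prior parameters from the data. They use only symmetric errors, so assuming symmetry would not remove them.

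Our constructions take $K$ and the prior parameters as given, apart from the scale adaptation in Theorem 1. We have not determined the order of the reduction when (C) fails, or the exact constants in example (3.4) when $K$ is comparable to $n(1+\gamma)$.

## Appendix: Proofs

For $\delta=Y-h(Y)$ with finite risk, we use repeatedly that
$$R(\delta,\theta,F)-\sum_jd_j=E\|h\|^2-2E(\varepsilon^{\rm T}h). \tag{A.1}$$
Under $\Phi$ and $\pi_\Gamma$, we have $E(\varepsilon\mid Y)=h^{\rm B}$. Moreover $h_j^{\rm B}=(d_j^*)^{1/2}Z_j$, with $Z_j$ independent standard normal variables. Hence
$$\Delta(\delta,\Phi)=2E(h^{\rm T}h^{\rm B})-E\|h\|^2. \tag{A.2}$$

### A.1. Proof of Proposition 1

The following lemma replaces Stein's identity.

**Lemma 2.** *Let $x=\mu+e$, where $Ee=0$, $Ee^2=s^2>0$ and $Ee^4\le Ks^4$. Let $V\ge12Ks^2$ and $g=1/(V+x^2)$. Then*
$$E(exg)\ge s^2E(g-3x^2g^2-6Ks^2g^2), \tag{A.3}$$
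$$E\{e\,{\rm sgn}(x)g\}\ge-\tfrac32V^{-1/2}s^2Eg. \tag{A.4}$$

*Proof.* By scaling, assume $V=1$. Put $\kappa=K^{1/2}s$. Then $\kappa^2\le1/12$, $s^2\le\kappa^2/3\le1/36$, $E|e|^3\le\kappa s^2$ and $Ee^4\le\kappa^2s^2$.

Let $r=1/(x-{\rm i})=(x+{\rm i})g$, and let $r_0,g_0$ be the values of $r,g$ at $x=\mu$. Note that $|r|\le1$ and $|r_0|^2=g_0$. Jensen's inequality gives $g_0\le(37/36)Eg$. Iterating the identity $r=r_0-er_0r$ gives
$$r=r_0-er_0^2+e^2r_0^2r=r_0-er_0^2+e^2r_0^3-e^3r_0^3r .$$

Multiply the second expansion by $e$, and take expectations and real parts. Since $-{\rm Re}\,r_0^2=g_0-2\mu^2g_0^2$ and $|{\rm Re}\,r_0^3|=|\mu^3-3\mu|g_0^3\le3|\mu|g_0^2$, we obtain
$$s^{-2}E(exg)\ge g_0-2\mu^2g_0^2-3\kappa|\mu|g_0^2-\kappa^2g_0 .$$

The first expansion gives $|Er-r_0|\le s^2g_0$. Therefore $Eg\le g_0+s^2g_0$. Because $2|\mu|g_0\le1$, it also gives $E(x^2g^2)\ge\{E(xg)\}^2\ge\mu^2g_0^2-s^2g_0$. Combining these bounds,
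$$\begin{aligned}s^{-2}E(exg)-E(g-3x^2g^2)&\ge g_0^2\big\{\mu^2-3\kappa|\mu|-\tfrac73\kappa^2(1+\mu^2)\big\}\\&\ge g_0^2\big(\tfrac34\mu^2-3\kappa|\mu|-\tfrac73\kappa^2\big)\\&\ge-\tfrac{16}3\kappa^2g_0^2\ \ge\ -6\kappa^2Eg^2 .\end{aligned}$$
This is (A.3).

Next, $E\{e\,{\rm sgn}(x)\}\ge0$ by monotonicity, and $|g-g_0|=|e|\,|2x-e|\,gg_0\le(|e|+e^2)g_0$. So the left side of (A.4) is at least $-(1+\kappa)s^2g_0\ge-\frac32s^2Eg$. ∎

Now put $Q=b+\|AY\|^2$. Apply (A.3) to $x=a_jY_j$ conditionally on the other observations, with $s^2=a_j^2d_j$ and $V=Q-a_j^2Y_j^2$. As $6Ks^2\le b/2$,
$$E\Big(\frac{\varepsilon_ja_jY_j}Q\Big)\ge d_ja_j\,E\Big(\frac{b/2+\|AY\|^2-3a_j^2Y_j^2}{Q^2}\Big).$$
The sum over $j$ is at least $cE\{(b/2+\|AY\|^2)/Q^2\}$. Substitution in (A.1) gives the first inequality of (2.1). The second is Jensen's inequality. ∎

### A.2. Proof of Lemma 1

Fix $\theta_J$, draw $\theta_{J^c}$ from the prior, and let the errors follow $F_J$. Then $Y_J$ is independent of $(\theta_{J^c},Y_{J^c})$. The coordinates outside $J$ therefore have expected loss at least their Bayes risk, $\sum_{j\notin J}d_j-\tau_J$. By $K$-minimaxity,
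$$E\|\varepsilon_J-h_J\|^2\le\sum_{j\in J}d_j+\tau_J .$$

The event $\varepsilon_J=0$ has probability $\rho_J>0$. Restricting the expectation to this event and varying $\theta_J$ shows that $B<\infty$.

Conditioning on $\varepsilon_J$ gives $E(\varepsilon_jh_j)\le BE|\varepsilon_j|=B(d_j/K)^{1/2}$ for $j\in J$. Expanding the square, we get
$$\rho_JE\|h_J(\theta_J,Y_{J^c})\|^2\le E\|h_J\|^2\le\tau_J+2\ell_JB .$$
The supremum over $\theta_J$ yields the first assertion.

Under either $F_J$ or $\Phi$, the coordinates outside $J$ contribute at most $\tau_J$ to $\Delta$. Those in $J$ contribute at most $2E(\varepsilon_J^{\rm T}h_J)$. Under $F_J$ this is at most $2\ell_JB$. Under $\Phi$ it equals $2E(h_J^{\rm T}h_J^{\rm B})\le2BT^{1/2}$. ∎

### A.3. Proof of Theorem 1

(i) If $n\le k$, take $\delta=Y$. Otherwise use Proposition 1 with
$$a_j=\frac{\min(d_j^*,d_k^*)}{d_j},\qquad c=M-3d_k^*,\qquad b=12K\max_jd_ja_j^2,$$
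where $M=\sum_jd_ja_j=kd_k^*+\sum_{j>k}d_j^*$.

We have $a_j^2(d_j+\gamma_j)\le\min(d_j^*,d_k^*)$. Under $\pi_{\Gamma_\alpha}$ and any $F$, we also have $EY_j^2=\alpha(d_j+\gamma_j)\ge d_j$. Thus $E\|AY\|^2\le\alpha M$ and $b\le12K\alpha d_k^*$. By (2.1), Jensen's inequality and $c^2/t\ge2c-t$, the reduction in Bayes risk is at least
$$\frac{c^2}{\alpha(M+12Kd_k^*)}\ge\frac{M-(12K+6)d_k^*}\alpha\ge\frac1\alpha\sum_{j>k}d_j^* .$$

(ii) Here $\ell\le(n/20)^{1/2}$ and $(1-1/K)^n\ge0.95$. So (3.1) gives $\|\delta(y)-y\|\le n^{1/2}/2$ for every $y$. By Minkowski's inequality, $R(\delta,0,\Phi)\ge n/4$. At $\alpha=1$, the right side of (1.2) is at most $k$. ∎

### A.4. Proof of Theorem 2

(i) Apply Lemma 1 with $J=\{j:m_j<d_j^*\}$, so that $G=\tau_J+\ell_JG^{1/2}$. For $j\in J$ we have $(d_jG/K)^{1/2}<d_j$, and hence $m_j>G/K$. It follows that $|J|\le K$ and $\rho_J\ge(1-1/K)^K\ge8/27$.

If $B\ge G^{1/2}$, then $\rho_JB^2\le\tau_J+2\ell_JB\le2BG^{1/2}$. In all cases, therefore, $B\le7G^{1/2}$. Lemma 1 now gives $\Delta(\delta,F_J)\le14G$ and $\Delta(\delta,\Phi)\le G+14(GT)^{1/2}\le15(GT)^{1/2}$.

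(ii) Let $Q=12G+\|AY\|^2$. The estimator (3.3) is the average of $Y-h^{(1)}$ and $Y-h^{(2)}$, where
$$h^{(1)}=\frac{G\,AY}{4Q},\qquad h^{(2)}_j=\frac{G(12G)^{1/2}\,\omega_j\,{\rm sgn}(Y_j)}{50\,Q}.$$
We have $d_ja_j=m_j$ and $d_ja_j^2\le G/K$. By (C), Proposition 1 applies with $c=G/4$ and $b=12G$. The risk difference (A.1) for $h^{(1)}$ is thus at most $-(G^2/16)E(1/Q)$.

For $h^{(2)}$, we have $\|h^{(2)}\|^2\le G^2/(2500Q)$. Also $\sum_j\omega_jm_j\le(\sum_jm_j^2)^{1/2}\le G/2$ by (C). Applying (A.4) conditionally, as in Section A.1, gives
$$E(\varepsilon^{\rm T}h^{(2)})\ge-\frac{3G}{100}\sum_j\omega_jm_j\,E(1/Q)\ge-\frac{3G^2}{200}E(1/Q).$$
The risk difference for $h^{(2)}$ is thus at most $(G^2/32)E(1/Q)$.

By convexity, the risk difference of (3.3) is at most $-(G^2/64)E(1/Q)$, which proves $K$-minimaxity. Under the prior and any $F$, $E\|AY\|^2=\sum_jm_j^2/d_j^*\le G$. Hence $E(1/Q)\ge1/(13G)$ and $\Delta(\delta,F)\ge G/832$.

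Under $\Phi$, use (A.2) for $h^{(2)}$. The reduction from $h^{(1)}$ exceeds $E\|h^{(2)}\|^2$, so convexity gives $\Delta(\delta,\Phi)\ge E(h^{(2){\rm T}}h^{\rm B})$. Since $E|Z_j|^3=2E|Z_j|$, we have $E(|Z_j|Q)\le14G\,E|Z_j|$. The Cauchy–Schwarz inequality then gives $E(|Z_j|/Q)\ge(2/\pi)^{1/2}/(14G)$. Finally $\sum_j\omega_j(d_j^*)^{1/2}=T^{1/2}$, so
$$\Delta(\delta,\Phi)\ge\frac{(24/\pi)^{1/2}}{700}(GT)^{1/2}\ge\frac{(GT)^{1/2}}{260}.\qquad∎$$

### A.5. Proof of Proposition 2

Take $\theta=(b^{1/2},0,\ldots,0)^{\rm T}$ and the errors $F_J$ with $J=\{1,\ldots,n\}$. With probability at least $8/27$ we have $Y=\theta$, and then $\|h\|^2=c^2/(4b)$.

If $\varepsilon_j\ne0$, then $K=\varepsilon_j^2\le2(b+Y_j^2)$, and so $|h_j|\le c(2/K)^{1/2}$. By (A.1) and $K$-minimaxity,
$$\frac8{27}\cdot\frac{c^2}{4b}\le\frac{2\sqrt2\,nc}K .$$
Hence $c/b\le27\sqrt2\,n/K$. By (A.2), $\Delta(\delta,\Phi)\le2nc/b\le77n^2/K$. ∎

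### A.6. Proof of Theorem 3

Put $\nu=n/K$ and $\chi=\sum_jp_j^2$. Both tend to zero, and we assume $\nu<1$. Let $\mathbf 1_j$ denote the $j$th unit vector.

**Step 1: Upper bounds.** Let $Y-h$ be $K$-minimax. By (3.1), $B=\sup_y\|h(y)\|\le2\ell/(1-\nu)$. Let the random index $I$ equal $j$ with probability $p_j$, and let $\zeta=\pm(Kd_I)^{1/2}\mathbf 1_I$ with an independent fair sign.

Take $\theta=y$ and the errors $F_J$ with $J=\{1,\ldots,n\}$. Given $\varepsilon_j\ne0$, the probability that another error is nonzero is at most $\nu$. Also $\varepsilon=0$ with probability at least $1-\nu$. Since $E|\varepsilon_j|=\ell p_j$, (A.1) gives, for every $y$,
$$(1-\nu)\|h(y)\|^2\le2E\{\varepsilon^{\rm T}h(y+\varepsilon)\}\le2\ell\{E|h_I(y+\zeta)|+\nu B\}. \tag{A.5}$$

Let $(I_i,\zeta_i)$ be independent copies of $(I,\zeta)$. Put
$$y^{(m)}=y+\zeta_1+\cdots+\zeta_m,\qquad \beta_m=\frac{\{E\|h(y^{(m)})\|^2\}^{1/2}}{2\ell}.$$
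Let $n_j$ count the indices $i\le m$ with $I_i=j$, so that $E\sum_jn_j^2=m+m(m-1)\chi$. By exchangeability and the Cauchy–Schwarz inequality,
$$E|h_{I_m}(y^{(m)})|=\frac1mE\sum_jn_j|h_j(y^{(m)})|\le2\ell\beta_m\Big(\frac1m+\chi\Big)^{1/2}.$$
Applying (A.5) at $y^{(m-1)}$ and averaging gives
$$(1-\nu)\beta_{m-1}^2\le\Big(\frac1m+\chi\Big)^{1/2}\beta_m+\frac\nu{1-\nu}.$$

Let $\bar\beta_m$ be the upper limit, along the sequence of problems, of the supremum of $\beta_m$ over $h$ and $y$. Then $\bar\beta_m\le1$ and $\bar\beta_{m-1}^2\le m^{-1/2}\bar\beta_m$. Iteration gives
$$\bar\beta_0^2\le\bar\beta_1\le2^{-1/4}3^{-1/8}4^{-1/16}\cdots=1/\sigma .$$

The bound on $\bar\beta_0$ is the required upper bound on the translation. It also gives the upper bound on $\Delta_{\rm N}$, because (A.2) implies
$$\Delta(\delta,\Phi)\le2\sup_y\|h(y)\|\,E\|h^{\rm B}\|. \tag{A.6}$$
By (A.1) and (A.5), the risk reduction under $F_J$ at $\theta=y$ is at most $4\ell^2\{\beta_1+\nu/(1-\nu)\}$. This gives the upper bound on $\Delta_{\rm W}$.

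**Step 2: Preliminaries for the construction.** Fix $0<\eta<1/2000$. Below, $C$ denotes constants depending only on $\eta$, and all $o(1)$ terms are uniform in $\theta$ and $F$.

For both choices of $u$ in (4.1), we have $\|u\|\le1$ and $|u_j|\le\omega_j/\eta$, and $u_j$ is nondecreasing in $x_j$. Hence
$$\|\phi(x)\|^2\le U\{H(x)\},\qquad\text{where } U(t)=(1-\eta t)_+^2S(t)\le1.$$
Since $H(x)\ge\|x\|^2/4$, the field $\phi$ vanishes outside the ball of radius $L=2\eta^{-1/2}$.

The definition of $S$ gives $S(0)=1/\sigma$, $S(t)\le1/(1+t)$ and $S(t+1)=(t+1)S(t)^2$. Therefore
$$f(t+1)=(1-\eta t-\eta)_+\frac{(t+1)^{1/2}}{(t+1)^{1/2}+\eta}S(t)\ge U(t)-2\eta S(t). \tag{A.7}$$
The function $f$ is nonincreasing, and $f(1)\le1$. The map $H^{1/2}$ is $3/2$-Lipschitz. Consequently $f(H)$, $f(H+1)$ and $U(H)$ are $C$-Lipschitz on $\mathbb R^n$.

Write $x=\mu+e$, with $\mu_j=\theta_j/(Kd_j)^{1/2}$. Then $Ee_j^2=1/K$, $Ee_j^4\le1/K$ and $E\|e\|^2=\nu$. Let $x^{(j)}$ be $x$ with its $j$th coordinate replaced by $\mu_j$. Let $t_j$ be independent of $x$, with distribution $Kt^2P(e_j\in{\rm d}t)$, so that $Et_j^2\le1$. Define
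$$q_j(z,t)=\frac{\phi_j(z+t\mathbf 1_j)-\phi_j(z)}t .$$
We have $\varepsilon_j=K\ell p_je_j$ and $E\{e_j\phi_j(x^{(j)})\}=0$. So (A.1) becomes
$$\Lambda:=\frac{R(\delta^\circ,\theta,F)-\sum_jd_j}{4\ell^2}=E\|\phi(x)\|^2-\sum_jp_j\,Eq_j(x^{(j)},t_j). \tag{A.8}$$

**Step 3: The risk of $\delta^\circ$.** We show that
$$\Lambda\le\frac{8\eta+o(1)}{1+\|\mu\|^2}. \tag{A.9}$$

Put $z'=z+t\mathbf 1_j$. The monotonicity of $u_j$ and the Lipschitz property of $f(H)$ give
$$q_j(z,t)\ge f\{H(z')\}\,\frac{\psi(z_j+t)-\psi(z_j)}t-C(|z_j|+\omega_j). \tag{A.10}$$
The first term on the right is nonnegative.

Suppose that $|z_j|\le1/4$ and $|t|\le\sqrt3$. Then $|z_j+t|\le2$, so $H(z')\le H(z)+1$. Moreover,
$$\frac{\psi(z_j+t)-\psi(z_j)}t\ge\Big(1-\frac32|z_j|\Big)\min\Big(\frac32,\frac1{|t|}\Big)\ge\Big(1-\frac32|z_j|\Big)\frac{3-t^2}2 .$$
The last step uses $|t|^3-3|t|+2=(|t|-1)^2(|t|+2)\ge0$.

Thus, for $|z_j|\le1/4$, the first term in (A.10) is at least $f\{H(z)+1\}(1-\frac32|z_j|)(3-t^2)/2$. This remains true for $|t|>\sqrt3$, where the bound is nonpositive. Using $Et_j^2\le1$, we obtain, for fixed $z$,
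$$Eq_j(z,t_j)\ge f\{H(z)+1\}-C(|z_j|+\omega_j).$$
The same inequality holds for $|z_j|>1/4$, because then $f\{H(z)+1\}\le4|z_j|$.

Now $E\|x^{(j)}-\mu\|\le\nu^{1/2}$ and $\sum_jp_j(|\mu_j|+\omega_j)\le\chi^{1/2}(\|\mu\|+1)$. So (A.8) gives
$$\Lambda\le E\|\phi(x)\|^2-f\{H(\mu)+1\}+o(1)(1+\|\mu\|). \tag{A.11}$$

*The case $\|\mu\|\le4L$.* We have $E\|\phi(x)\|^2\le U\{H(\mu)\}+o(1)$. By (A.7) and (A.11),
$$\Lambda\le\frac{2\eta}{1+\|\mu\|^2/4}+o(1),$$
which gives (A.9).

*The case $\|\mu\|>4L$.* Markov's inequality gives $E\|\phi(x)\|^2\le P(\|x\|\le L)\le2\nu/\|\mu\|^2$.

The quotient $q_j(z,t)$ vanishes unless $\min(\|z\|,\|z'\|)\le L$. In that event it is at least $-C$. To see this, use $q_j(z,t)=q_j(z',-t)$ and apply (A.10) at whichever endpoint lies in the ball.

For $(z,t)=(x^{(j)},t_j)$, this event has probability at most $C/\|\mu\|^2$, since $E\|z-\mu\|^2\le1$ and $E\|z'-\mu\|^2\le2$. If $|\mu_j|\le\|\mu\|/2$, the event forces $\|e\|\ge\|\mu\|/2$, as is seen from the coordinates other than $j$. Its probability is then at most $4\nu/\|\mu\|^2$. At most three indices have $|\mu_j|>\|\mu\|/2$. By (A.8),
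$$\Lambda\le\frac{C(\nu+\max_jp_j)}{\|\mu\|^2},$$
which again gives (A.9).

**Step 4: Exact minimaxity.** By (A.9), the risk difference of $\delta^\circ$ is eventually at most $36\eta\ell^2/(1+\|\mu\|^2)$.

Once $\max_jp_j\le1/6$, Proposition 1 applies with $a_j=(Kd_j)^{-1/2}$, $b=12$ and $c=\ell/2$. The resulting estimator $\delta'$ has risk difference at most $-\ell^2/\{52(1+\|\mu\|^2)\}$.

Put $\lambda=2000\eta$. By convexity, $\delta=(1-\lambda)\delta^\circ+\lambda\delta'$ is eventually $K$-minimax, and
$$\Delta(\delta,F)\ge(1-\lambda)\Delta(\delta^\circ,F)\qquad\text{for all }F\in\mathcal F_K. \tag{A.12}$$

**Step 5: The reduction attained.** Under the prior and any $F$, (B2) gives $E\|\mu\|^2\le E\|x\|^2=o(1)$.

First take $u=0$. Then $\|\phi(x)\|\le C\|x\|$. Integrating (A.11) over the prior and using (A.7) gives
$$\Delta(\delta^\circ,F)\ge4\ell^2\{f(1)-o(1)\}\ge4\ell^2\Big\{\frac{1-2\eta}\sigma-o(1)\Big\}.$$
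Apply (A.12), pass to the limit, and let $\eta\downarrow0$. This proves the assertion for $\Delta_{\rm W}$.

Now take the second choice of $u$, and work under $\Phi$ and the prior. Both $\psi(x_j)$ and $u_j$ have the sign of $h_j^{\rm B}$. Also $\eta f\{H(x)\}\ge\sigma^{-1/2}-C\|x\|$. Hence
$$E(\phi^{\rm T}h^{\rm B})\ge\sigma^{-1/2}E(u^{\rm T}h^{\rm B})-o(T^{1/2}).$$

Let $W=\|h^{\rm B}\|/T^{1/2}$. Coordinate $j$ of $u$ is truncated only if $|Z_j|>W/\eta$. Therefore
$$\frac{\|h^{\rm B}\|-u^{\rm T}h^{\rm B}}{T^{1/2}}\le\min\Big(W,\ \frac{\eta^2}{W^3}\sum_j\omega_j^2Z_j^4\Big)\le\eta^{1/2}\Big(1+\sum_j\omega_j^2Z_j^4\Big),$$
and the right side has expectation $4\eta^{1/2}$.

By the Cauchy–Schwarz inequality and (B2), $\ell^2\le TK^{-1}\sum_jd_j/d_j^*=o(T)$. So (A.2) gives
$$\Delta(\delta^\circ,\Phi)\ge\frac{4\ell}{\sqrt\sigma}\Big[E\|h^{\rm B}\|-\{4\eta^{1/2}+o(1)\}T^{1/2}\Big].$$
Finally, $E\|h^{\rm B}\|\ge\sum_j\omega_jE|h_j^{\rm B}|=(2T/\pi)^{1/2}$. Applying (A.12), passing to the limit and letting $\eta\downarrow0$ proves the assertion for $\Delta_{\rm N}$. The matching lower bound on the translation follows from (A.6). ∎
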